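\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{High Profits for No-regret Learners in the Bertrand Duopoly:\\ A Short Proof with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two firms with a common marginal cost that compete on the price grid $\{1/k,2/k,\ldots,1\}$. The cheaper firm serves the market, and a tie divides it evenly. Maiti, Liu, Jamieson and Ratliff proved that, for every non-increasing demand function, some coarse correlated equilibrium pays each firm at least $1/(4e^2)$ of the monopoly utility.

We give a simpler proof, consisting of a one-line recursion, a telescoping sum and the inequality $h(1-h)\le 1/4$. It does not use monotonicity of demand, and it raises the constant to $1/4$. We show that $1/4$ is optimal for every $k\ge2$.
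\end{abstract}

\section{Introduction}
In the model of \citet{bertrand}, two sellers of the same good undercut each other until almost no margin is left. Actual duopolies are often quite profitable, and the mismatch is called the Bertrand paradox.

A possible explanation is that firms learn their prices over time. If each firm only makes sure that it does as well as the best fixed price in hindsight, then the possible long-run outcomes are the coarse correlated equilibria (CCE) of the pricing game. These can be far more profitable than its Nash equilibria. \citet{nadav} showed this for linear demand and continuous prices. The main theorem of \citet[Theorem~2.1]{maiti} shows it for every non-increasing demand function on a price grid: each firm can earn at least $1/(4e^2)\approx0.034$ of what a monopolist would.

Their proof adapts an equal-revenue distribution to the grid, and most of its work goes into bounding the loss from discretization. This suggests the following question:
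\begin{quote}
\emph{Can a profitable CCE be built directly on the grid, so that there is no discretization loss to estimate?}
\end{quote}

\subsection{Problem Setting}
We use the symmetric-cost duopoly of \citet{maiti}. Fix a positive integer $k$, the price set $\mathcal P:=\{j/k:j\in[k]\}$, a marginal cost $c\in\mathcal P\cup\{0\}$ and a demand function $f:\mathcal P\to[0,1]$. When player $i\in\{1,2\}$ posts $x_i$ and its opponent posts $x_{-i}$, player $i$ receives
\[
u_i(x_i,x_{-i})=
\begin{cases}
(x_i-c)f(x_i)&\text{if }x_i<x_{-i},\\
\frac12(x_i-c)f(x_i)&\text{if }x_i=x_{-i},\\
0&\text{if }x_i>x_{-i}.
\end{cases}
\]
The lower of the two prices is the \emph{transaction price}. The \emph{maximum monopoly utility} is
\[
M:=\max_{x\in\mathcal P}\,(x-c)f(x)\ \ge\ (1-c)f(1)\ \ge\ 0.
\]
A distribution $\mathcal D$ on $\mathcal P^2$ is a \emph{CCE} if
\[
\mathbb E_{x\sim\mathcal D}[u_i(x)]\ \ge\ \mathbb E_{x\sim\mathcal D}[u_i(p,x_{-i})]
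\qquad\text{for all }i\in\{1,2\}\text{ and }p\in\mathcal P.
\]

In the repeated game, both prices are observed after each round. The \emph{external regret} of player $i$ on the price pairs $x^{(1)},\ldots,x^{(T)}$ is
\[
R_i(T):=\max_{p\in\mathcal P}\sum_{t=1}^T\Big(u_i\big(p,x^{(t)}_{-i}\big)-u_i\big(x^{(t)}\big)\Big).
\]
A \emph{no-external-regret learner} is a strategy that ensures $\limsup_{T}R_i(T)/T\le0$ almost surely against every opponent.

\subsection{Our contributions}
Theorem~\ref{thm:main} answers the question above. It gives an exact CCE in which each player earns at least $M/4$, for every $k$, $c$ and $f$. It therefore contains Theorem~2.1 of \citet{maiti}. We do not revisit their results on swap regret, on more than two firms, or on unequal costs.

The earlier proof passes to the running maxima of the monopoly utility, fixes a threshold $M/(2e^2)$, and chooses between two constructions. It then uses monotonicity of demand to show that a running maximum at most doubles in one step, bounds the overshoot at the threshold, and compares a sum over the record prices with a logarithm. Our proof needs none of these steps. It has a single construction, with no parameter to tune, and its only sum telescopes exactly.

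We add two complements, neither of which is used in that proof. Theorem~\ref{thm:tight} shows that $1/4$ cannot be increased, even for non-increasing demand. Corollary~\ref{cor:learners} states the consequence for no-external-regret learners. Section~\ref{sec:examples} works out the construction for constant and linear demand.

\subsection{Related Works}
The closest work is \citet{maiti}, which contains the only earlier proof we know for general demand on a grid. We follow it in letting both players post the same random price. That device appears earlier in \citet{feldman}, for first-price auctions with continuous bids. There an equal-revenue distribution gives each of two bidders $1/e$ of the item's value, and no CCE gives them more in total. \citet{collina} use discretized equal-revenue distributions for pricing under constant demand, and \citet{bichler} compute CCE of discrete pricing games numerically. \citet{nisan} construct a high-price CCE on two common prices in a different game, with logit demand.

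Our distribution is modelled on the uniform distribution instead. For constant demand, zero cost and even $k$, it is uniform on the odd grid points. That distribution, whose winning probability is linear when ties count one half, is familiar from discrete General Lotto games \citep{hart}; see also \citet{dziubinski} on discrete all-pay auctions. The passage from a CCE to learners that converge to it is known; see \citet{monnot} and \citet[Appendix~C.1]{maiti}.

\section{Results}
Section~\ref{sec:main} proves the main theorem in full, and Section~\ref{sec:tight} shows that its constant is optimal. Only the routine passage to learners is left to Appendix~\ref{app:omitted}.

\subsection{A high-utility CCE}\label{sec:main}
For motivation, take $M=1$ and imagine that the monopoly utility of the common price is increasing in the price and uniformly distributed on $[0,1]$. Each player then earns $1/4$, while a fixed price of monopoly utility $s$ earns $s(1-s)\le1/4$. On a grid, each price occupies a whole interval of quantiles. Since ties are split evenly, what matters to a deviator is the midpoint of that interval. So we go through the prices in increasing order and place each midpoint as close as we can to the monopoly utility of its price.

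\begin{theorem}\label{thm:main}
For every demand function $f:\mathcal P\to[0,1]$, monotone or not, and every common marginal cost $c$, there is a CCE $\mathcal D$ with
\[
\mathbb E_{x\sim\mathcal D}[u_i(x)]\ \ge\ \frac14\cdot\max_{x\in\mathcal P}\,(x-c)f(x)
\qquad\text{for }i\in\{1,2\}.
\]
In other words, the two firms can always share at least half of the monopoly utility.
\end{theorem}

\begin{proof}
If $M=0$, let both players post the price $1$; they earn $0$ and no deviation earns more. Otherwise measure utility in units of $M$, and let $s_j:=(j/k-c)f(j/k)/M$, so that $\max_j s_j=1$.

\smallskip\noindent\textbf{Construction.} Put $F_0:=0$ and, for $j\in[k]$,
\[
F_j:=\min\big\{1,\ \max\{F_{j-1},\ 2s_j-F_{j-1}\}\big\}.
\]
Then $0=F_0\le F_1\le\dots\le F_k\le1$. Let $q_j:=F_j-F_{j-1}$ and $h_j:=(F_{j-1}+F_j)/2$ be the length and the midpoint of $[F_{j-1},F_j]$. The recursion gives two facts:
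\begin{itemize}
\item[(a)] if $q_j>0$, then $F_j\le 2s_j-F_{j-1}$, that is, $s_j\ge h_j$;
\item[(b)] if $F_j<1$, then $F_j\ge 2s_j-F_{j-1}$, that is, $s_j\le h_j$.
\end{itemize}
It also gives $F_j=1$ when $s_j=1$, so the $q_j$ sum to $1$. Let $\mathcal D$ choose $(j/k,j/k)$ with probability $q_j$.

\smallskip\noindent\textbf{Utility.} By (a), $q_js_j\ge q_jh_j\ge0$ for every $j$. Hence each player earns
\[
U:=\frac12\sum_{j=1}^k q_js_j\ \ge\ \frac12\sum_{j=1}^k q_jh_j
\ =\ \frac14\sum_{j=1}^k\big(F_j^2-F_{j-1}^2\big)\ =\ \frac14.
\]

\noindent\textbf{Deviations.} A player who always posts $j/k$ wins with probability $1-F_j$ and ties with probability $q_j$, and so earns
\[
s_j\big(1-F_j+q_j/2\big)=s_j(1-h_j).
\]
If $F_j<1$, then by (b) this is at most $h_j(1-h_j)\le1/4\le U$. If $F_j=1$, it equals $q_js_j/2$, which is one of the nonnegative terms of $U$. Thus $\mathcal D$ is a CCE.
\end{proof}

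The equilibrium can be realized in repeated play, as the next statement records.

\begin{corollary}\label{cor:learners}
Suppose $M>0$. There are two no-external-regret learners whose play against each other has the following properties:
\begin{itemize}
\item The average utility of each player converges to a limit of at least $M/4$.
\item In a limiting fraction at least $1/2$ of the rounds, the transaction price $p$ satisfies $(p-c)f(p)\ge M/4$.
\end{itemize}
\end{corollary}

\subsection{Optimality of the constant}\label{sec:tight}
In the experiments of \citet{maiti} on standard demand curves, the best symmetric CCE pays each player about $M/e$. Could some constant above $1/4$ be valid for all non-increasing demand functions? The next theorem rules this out on every grid with at least two prices.

\begin{theorem}\label{thm:tight}
Let $k\ge2$, $c=0$ and $\varepsilon\in(0,1]$. There is a non-increasing $f:\mathcal P\to(0,1]$ whose only monopoly-optimal price is $1$ and whose only CCE is the point mass on $(1/k,1/k)$. In this CCE each player earns
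\[
\frac{M}{4-2\varepsilon/k}.
\]
In other words, Theorem~\ref{thm:main} fails with any constant larger than $1/4$.
\end{theorem}

\begin{proof}
Let $f(1/k):=1$ and $f(j/k):=2/j-\varepsilon/j^2$ for $2\le j\le k$. This function is positive and non-increasing, because $y\mapsto 2y-\varepsilon y^2$ is increasing on $[0,1]$ and $f(2/k)<1$. The monopoly utility is $1/k$ at the lowest price and $(2-\varepsilon/j)/k$ at $j/k$ for $j\ge2$. So $M=(2-\varepsilon/k)/k$, attained only at the price $1$.

Add up the two players' gains from deviating to the lowest price:
\[
G(x):=\sum_{i=1}^2\big(u_i(1/k,x_{-i})-u_i(x)\big).
\]
If both prices equal $1/k$, then $G(x)=0$. If exactly one does, then $G(x)=1/(2k)>0$. If neither does, then $G(x)\ge2/k-M>0$. Every CCE has $\mathbb E[G]\le0$, so it is concentrated on $(1/k,1/k)$. This pair is a Nash equilibrium, and it pays each player $1/(2k)=M/(4-2\varepsilon/k)$.
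\end{proof}

\noindent\textbf{Remark.} \citet{maiti} informally call a price $p$ \emph{high} when $p-c$ is within a constant factor of $p_*-c$, where $p_*$ is monopoly-optimal. Since $f\le1$, the prices in Corollary~\ref{cor:learners} satisfy
\[
p-c\ \ge\ M/4\ =\ \tfrac14 f(p_*)\,(p_*-c).
\]
They are therefore high whenever $f(p_*)$ is bounded away from zero. As $f(p_*)\ge M$, this holds on all fine enough grids for any fixed non-increasing demand curve on $[0,1]$ that is positive somewhere above $c$. If $f$ may vary with $k$, then ``high'' has to be read in terms of utility: in Theorem~\ref{thm:tight} the only CCE has markup $1/k$, while the monopoly markup is $1$.

\section{Examples}\label{sec:examples}
Both examples have $c=0$, and utilities are in units of $M$.

For constant demand $f(x)=1$ and even $k$, we have $s_j=j/k$. The recursion gives $F_1=F_2=2/k$, then $F_3=F_4=4/k$, and so on. The common price is uniform on $\{1/k,3/k,\ldots,(k-1)/k\}$, and each player earns exactly $1/4$.

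For linear demand $f(x)=1-x$ and $k=10$, the exact values are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
price $j/k$ & $0.1$ & $0.2$ & $0.3$ & $0.4$ & $0.5$\\
\midrule
$s_j$ & $0.36$ & $0.64$ & $0.84$ & $0.96$ & $1$\\
$F_j$ & $0.72$ & $0.72$ & $0.96$ & $0.96$ & $1$\\
probability $q_j$ & $0.72$ & $0$ & $0.24$ & $0$ & $0.04$\\
midpoint $h_j$ & $0.36$ & $0.72$ & $0.84$ & $0.96$ & $0.98$\\
deviation utility & $0.2304$ & $0.1792$ & $0.1344$ & $0.0384$ & $0.02$\\
\bottomrule
\end{tabular}
\end{center}
Prices above $0.5$ are never posted, and deviating to them earns nothing. Each player earns $U=0.2504$.

\section{Conclusion}
Matching quantile midpoints to monopoly utilities gives a short proof that every symmetric-cost Bertrand duopoly on a grid has a profitable CCE. It also identifies $1/4$ as the largest share of the monopoly utility that can be guaranteed to each firm. On a particular demand curve, other equilibria may pay more.

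We leave two questions. What is the optimal worst-case share for $n\ge3$ firms on a grid? Is there an equally direct construction when the two firms have different costs?

\appendix
\section{Omitted proofs}\label{app:omitted}
We use one classical fact: in any repeated finite game with observed actions, each player has a randomized strategy with $\limsup_T R_i(T)/T\le0$ almost surely against every opponent \citep{hannan,hmc}. As in \citet[Appendix~C.1]{maiti}, the learners follow a schedule and keep such a strategy in reserve.

\begin{proof}[Proof of Corollary~\ref{cor:learners}]
Keep the notation of the proof of Theorem~\ref{thm:main}. Fix a sequence of prices $y^{(1)},y^{(2)},\ldots$ in which each $j/k$ has limiting frequency $q_j$; one exists by the strong law of large numbers. Each learner posts $y^{(t)}$ in round $t$ as long as its opponent has followed this sequence in all earlier rounds. After the opponent's first departure, it starts the reserve strategy and keeps it forever.

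If the opponent never departs, the empirical distribution of play converges to the CCE $\mathcal D$, so $\lim_T R_i(T)/T\le0$. If the opponent first departs in round $\tau$, then $R_i(T)$ exceeds the regret of the reserve strategy by at most $2\tau$, because utilities lie in $[-1,1]$. So both learners have no external regret.

When they face each other, neither departs, and each average utility converges to $\mathbb E_{x\sim\mathcal D}[u_i(x)]\ge M/4$. Finally, the indices $j$ with $F_j<1/2$ carry total probability less than $1/2$. Every other index with $q_j>0$ satisfies $s_j\ge h_j\ge F_j/2\ge1/4$ by (a). This proves the second property.
\end{proof}

\end{document}
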